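# A short proof of the extended Kantorovich theorem for Newton's process

Claude

*Autonomous unpublished manuscript*

**Abstract** Regmi, Argyros, George and Argyros (2023) proved that Newton's process in a Banach space converges, with error bounds given by a real majorizing sequence. They assume center, restricted and first-step Lipschitz conditions on the derivative, a ball inclusion, and one of two scalar criteria. The longest part of their argument treats the explicit criterion by means of recurrent polynomials. We replace that part by one identity, which shows that a certain ratio never leaves a fixed interval. Together with the classical majorization argument, this gives a short, self-contained proof of the whole theorem. The identity also gives the exact threshold at which the majorizing sequence stops being admissible, and a quadratic error bound everywhere strictly below that threshold.

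**Keywords** Newton's process · Majorizing sequence · Center-Lipschitz condition · Semilocal convergence

**Mathematics Subject Classification** 65J15 · 65H10 · 47J25

## 1 Introduction

Throughout, $\mathcal U$ and $\mathcal V$ are Banach spaces, $\Omega\subseteq\mathcal U$ is open, and $\mathcal L:\Omega\to\mathcal V$ is Fréchet differentiable. The closed ball of $\mathcal U$ with center $x$ and radius $r$ is written $B[x,r]$. A solution of

$$\mathcal L(x)=0 \tag{1.1}$$

is sought by Newton's process (NP)

$$x_{n+1}=x_n-\mathcal L'(x_n)^{-1}\mathcal L(x_n),\qquad n=0,1,2,\ldots \tag{1.2}$$

The starting point $x_0\in\Omega$ is assumed to satisfy, for some $\lambda\ge0$,

$$\mathcal L'(x_0)\text{ has a bounded inverse},\qquad \|\mathcal L'(x_0)^{-1}\mathcal L(x_0)\|\le\lambda. \tag{1.3}$$

Put $F=\mathcal L'(x_0)^{-1}\mathcal L$. This operator has the same zeros and the same Newton iterates as $\mathcal L$, and $F'(x_0)=I$.

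Kantorovich's theorem gives convergence when $F'$ has a Lipschitz constant $M_1$ on $\Omega$, $2M_1\lambda\le1$, and $\Omega$ contains a suitable ball (Kantorovich and Akilov 1982). Regmi et al. (2023) work instead with the conditions

$$\|F'(w)-I\|\le M_0\|w-x_0\|\qquad\forall w\in\Omega, \tag{1.4}$$

$$\|F'(w_1)-F'(w_2)\|\le M\|w_1-w_2\|\qquad\forall w_1,w_2\in\Omega_1:=\Omega\cap B[x_0,1/M_0], \tag{1.5}$$

and with two more constants $K_0,K$ for the first step. Their main result, Theorem 3.1, requires a ball inclusion and one of two scalar criteria. The first criterion bounds every term of a majorizing sequence, and the second is an explicit bound on $\lambda$.

Explicit criteria of this kind, and the constant $\gamma$ used below, appear earlier in the work of Argyros and Hilout (2010, 2012, 2013). The proofs known to us use recurrent polynomials, as do Regmi et al. Other center-Lipschitz results are due to Gutiérrez et al. (2013) and Dubin (2015). Short proofs of Kantorovich's own theorem were given by Ortega (1968), Ferreira and Svaiter (2012), and Argyros and Ren (2015). The first two rely on the majorizing sequence being the Newton sequence of a quadratic polynomial, a property that is lost when $M\ne M_0$.

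The proof given here rests on the following observation. In terms of $a_n=1-M_0s_n$, the recurrence for the majorizing sequence $\{s_n\}$ is homogeneous, even when $M\neq M_0$. The ratios $a_{n+1}/a_n$ therefore obey a first-order recurrence, and this recurrence preserves the interval $[\gamma,1]$. The explicit criterion serves only to put the first ratio in that interval.

For $M=M_0$, the first-order recurrence is a form of the relation in the original proof of Kantorovich (1948); see Ezquerro et al. (2010) for a survey of such relations. The passage from the real sequence to NP is the classical majorization argument (Ortega 1968; Rheinboldt 1968). It is written out in full, but no novelty is claimed for it.

The real sequence is studied in Sect. 2 and NP in Sect. 3. The entire proof consists of Lemma 2.1 and the argument under Theorem 3.1. Comparisons and an example are in Sect. 4, and Sect. 5 concludes.

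## 2 Real sequences

Fix $K_0,K,M_0,M>0$ and $\lambda\ge0$. The majorizing sequence is given by $s_0=0$, $s_1=\lambda$ and

$$s_2=s_1+\frac{K\lambda^2}{2(1-K_0\lambda)},\qquad s_{n+2}=s_{n+1}+\frac{M(s_{n+1}-s_n)^2}{2(1-M_0s_{n+1})}\quad(n\ge1). \tag{2.1}$$

Write $d_n=s_{n+1}-s_n$. The first criterion is

**(C1)** $K_0\lambda<1$, and $M_0s_n<1$ for all $n\ge2$.

Under (C1) all denominators in (2.1) are positive. Hence $\{s_n\}$ is nondecreasing and has a limit $s_*\le1/M_0$.

For the second criterion, define $\gamma\in(0,1)$ by

$$\frac{\gamma^2}{1-\gamma}=\frac{M}{2M_0},\qquad\text{that is,}\qquad \gamma=\frac{2M}{M+\sqrt{M^2+8M_0M}}, \tag{2.2}$$

and let

$$q(t)=M_0Kt^2-2(1-\gamma)(1-K_0t)(1-M_0t).$$

This polynomial is negative at $0$ and positive at $1/K_0$ and $1/M_0$. So it has a smallest positive root $\lambda_*<\min\{1/K_0,1/M_0\}$, and $q\le0$ on $[0,\lambda_*]$. The second criterion is

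**(C2)** $\lambda\le\lambda_*$.

Criterion (C1) is the hypothesis of Lemma 2.1 of Regmi et al. (2023). The hypothesis of their Lemma 2.2 implies (C2); see Remark 4.1.

**Lemma 2.1** *Criterion (C2) implies (C1).*

*Proof* Put $a_n=1-M_0s_n$. We show by induction that

$$0<\gamma a_n\le a_{n+1}\le a_n\qquad(n\ge1). \tag{2.3}$$

By (C2) we have $K_0\lambda<1$ and $a_1>0$. Thus $a_2\le a_1$ and

$$a_2-\gamma a_1=\frac{-q(\lambda)}{2(1-K_0\lambda)}\ge0,$$

which is the case $n=1$. If (2.3) holds for $n$, then $s_{n+2}$ is defined, and (2.1) and (2.2) give

$$\frac{a_{n+2}}{a_{n+1}}=1-\frac{\gamma^2}{1-\gamma}\left(\frac{a_n}{a_{n+1}}-1\right)^2. \tag{2.4}$$

The quantity in parentheses lies in $[0,(1-\gamma)/\gamma]$, so the right side lies in $[\gamma,1]$. This is (2.3) for $n+1$. In particular, every $a_n$ is positive. □

The next lemma is not needed for Theorem 3.1. It records what else follows from (2.4).

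**Lemma 2.2** *Suppose (C1) holds, and set*

$$\theta=\frac{M_0K\lambda^2}{2(1-\gamma)(1-K_0\lambda)(1-M_0\lambda)}.$$

*Then (C2) holds and $\theta\le1$, with $\theta=1$ only if $\lambda=\lambda_*$. Moreover, for $n\ge1$,*

$$d_{n+1}\le\gamma\,\theta^{2^{n-1}}d_n,\qquad s_*-s_n\le\Big(\frac1{M_0}-\lambda\Big)\gamma^{n-1}\theta^{2^{n-1}}. \tag{2.5}$$

*Proof* For $n\ge 1$ let $r_n=a_{n+1}/a_n\in(0,1]$ and $u_n=(1-r_n)/(1-\gamma)$. Then $u_1=\theta$. Identity (2.4) holds because all $a_n$ are positive, and it reads

$$u_{n+1}=(\gamma/r_n)^2u_n^2.$$

If $u_n>1$, then $r_n<\gamma$ and so $u_{n+1}>u_n^2$. Thus $\theta>1$ would make $\{u_n\}$ unbounded, although $u_n<1/(1-\gamma)$. Hence $\theta\le1$. As a function of $\lambda\in[0,\min\{1/K_0,1/M_0\})$, the number $\theta$ is strictly increasing and equals $1$ at $\lambda_*$. This proves the first assertions.

Now (2.3) gives $r_n\ge\gamma$, so $u_n\le\theta^{2^{n-1}}$. By (2.1) and (2.2),

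$$d_{n+1}=\frac{\gamma^2u_n}{r_n}\,d_n\le\gamma\,\theta^{2^{n-1}}d_n.$$

Starting from $d_1=(1-\gamma)(1/M_0-\lambda)\theta$, induction yields

$$d_n\le(1-\gamma)(1/M_0-\lambda)\gamma^{n-1}\theta^{2^{n-1}}.$$

Finally, $s_*-s_n\le d_n/(1-\gamma)$, since $d_{j+1}\le\gamma d_j$ for $j\ge1$. □

## 3 Convergence of NP

The constants $K_0$ and $K$ refer to the first step $x_1=x_0-F(x_0)$. They are required to satisfy

$$\|F'(x_1)-I\|\le K_0\|x_1-x_0\|, \tag{3.1}$$

$$\|F'(x_0+\xi(x_1-x_0))-I\|\le K\xi\|x_1-x_0\|\qquad\forall\xi\in[0,1]. \tag{3.2}$$

The last hypothesis is

$$B[x_0,s_*]\subset\Omega. \tag{3.3}$$

Since $\lambda\le s_*$, it ensures that the points in (3.1) and (3.2) belong to $\Omega$.

**Theorem 3.1** (Regmi et al. 2023) *Assume (C1) or (C2), together with (1.3)–(1.5) and (3.1)–(3.3). Then NP is well defined, stays in $B[x_0,s_*]$, and converges to a solution $x_*\in B[x_0,s_*]$ of (1.1). Moreover,*

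$$\|x_*-x_n\|\le s_*-s_n\qquad(n\ge0). \tag{3.4}$$

*Proof* By Lemma 2.1, (C1) holds in either case. Thus $s_*\le1/M_0$ and $B[x_0,s_*]\subset\Omega_1$. We show by induction that $x_{n+1}$ is defined and

$$\|x_{n+1}-x_n\|\le d_n. \tag{3.5}$$

For $n=0$ this is (1.3). Suppose it holds for the indices $0,\ldots,n$, and put $h=x_{n+1}-x_n$. By the triangle inequality, $x_n$ and $x_{n+1}$ lie in $B[x_0,s_{n+1}]\subset\Omega_1$, and so does the segment joining them.

Let $(c_0,c)=(K_0,K)$ if $n=0$, and $(c_0,c)=(M_0,M)$ otherwise. By (3.1) or (1.4),

$$\|F'(x_{n+1})-I\|\le c_0s_{n+1}<1.$$

The Neumann series shows that $F'(x_{n+1})$ has an inverse of norm at most $1/(1-c_0s_{n+1})$, so $x_{n+2}$ is defined. Since $F(x_n)+F'(x_n)h=0$, condition (3.2) or (1.5) gives

$$\|F(x_{n+1})\|=\left\|\int_0^1\big(F'(x_n+\xi h)-F'(x_n)\big)h\,d\xi\right\|\le\frac c2\,d_n^2. \tag{3.6}$$

Multiplying the two bounds, we obtain

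$$\|x_{n+2}-x_{n+1}\|\le\frac{c\,d_n^2}{2(1-c_0s_{n+1})}=d_{n+1},$$

which completes the induction.

Summing (3.5) gives $\|x_m-x_n\|\le s_m-s_n$ for $m\ge n$. Hence $\{x_n\}$ is a Cauchy sequence, and its limit $x_*$ satisfies (3.4). The case $n=0$ shows that $x_*\in B[x_0,s_*]\subset\Omega$. Since $d_n\to0$ and $F$ is continuous, (3.6) gives $F(x_*)=0$. □

Combining (3.4) with Lemma 2.2 gives an explicit estimate.

**Corollary 3.2** *Under the hypotheses of Theorem 3.1,*

$$\|x_*-x_n\|\le\Big(\frac1{M_0}-\lambda\Big)\gamma^{n-1}\theta^{2^{n-1}}\qquad(n\ge1).$$

*In particular, the convergence is at least R-linear, and it is at least R-quadratic if $\lambda<\lambda_*$.*

## 4 Special cases and examples

**Remark 4.1** We check that Theorem 3.1 has the full strength of the theorem of Regmi et al. (2023).

(1) The conditions on the operator, the sequence $\{s_n\}$ and the bound (3.4) are theirs. The radius written $t_*$ in their statement is $s_*$, as their proof shows. Their standing assumption $K_0\le M_0$ is not needed.

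(2) Expanding $q$ gives their polynomial $q_2$:

$$q(t)=M_0(K-2(1-\gamma)K_0)t^2+2(1-\gamma)(M_0+K_0)t-2(1-\gamma).$$

Their explicit criterion is $\lambda\le1/(2N)$. Here $1/N$ is the minimum of two numbers, one of which is the first positive root of $q_2$. It therefore implies (C2).

(3) The radical printed there for this root equals $\lambda_*/\gamma$ rather than $\lambda_*$. If $N$ is computed from the printed radicals, their criterion gives

$$\lambda\le\min\{1/(2M_0),\ \lambda_*/(2\gamma)\}.$$

In the range $K_0,K\le M_0$ stated in their Remark 4.1, this also implies (C2). For $\gamma\ge1/2$ that is immediate. For $\gamma<1/2$ we have $q(1/(2M_0))\le\frac14-\frac{1-\gamma}2<0$. Since $q$ increases on $[0,1/M_0]$, it follows that $1/(2M_0)<\lambda_*$.

(4) By Lemmas 2.1 and 2.2, (C1) and (C2) are equivalent for all positive $K_0,K,M_0,M$. So every criterion that guarantees (C1) is covered by (C2). This sharpness concerns the sequence (2.1) only: NP itself may converge when $\lambda>\lambda_*$.

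**Remark 4.2** The two proofs compare as follows.

(1) For the explicit criterion, the original proof uses four quadratic polynomials, three discriminants and an auxiliary ratio $\gamma_0$. It bounds $s_n$ by geometric sums, introduces a sequence of polynomials $p_k$, relates consecutive ones, and passes to a limit function $p_\infty$. Lemma 2.1 uses only the equation for $\gamma$, the polynomial $q$ that defines the criterion, and identity (2.4). No sum or limit occurs, because (2.3) involves only two consecutive terms.

(2) In the Banach space part, the additional induction on nested balls is dropped.

(3) The original quadratic estimate is stated with an auxiliary parameter $\epsilon$ and two further inequalities. Corollary 3.2 adds only the requirement $\lambda<\lambda_*$.

**Remark 4.3** Solving $q(t)=0$ for $1/t$ gives

$$\lambda_*=\frac{2}{K_0+M_0+\sqrt{(M_0-K_0)^2+2M_0K/(1-\gamma)}}.$$

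*Case $K_0=K=M_0=M$.* Here $\gamma=1/2$, and (C2) is Kantorovich's criterion $2M\lambda\le1$. With $h_n=1-a_{n+1}/a_n$, identity (2.4) becomes his relation $h_{n+1}=h_n^2/(2(1-h_n)^2)$.

*Case $K_0=K=M_0$.* Here (C2) is the criterion of Argyros and Hilout (2012),

$$\Big(4M_0+\sqrt{M_0M}+\sqrt{M_0M+8M_0^2}\Big)\lambda\le4.$$

**Example 4.4** Take the cubic $\mathcal L(x)=x^3-0.4$ considered by Regmi et al. (2023), with $\Omega=(0.4,1.6)$ and $x_0=1$. Then $F'(x)=x^2$, $\lambda=0.2$ and $M_1=3.2$. Kantorovich's criterion fails, since $2M_1\lambda=1.28$.

Conditions (1.4), (1.5), (3.1) and (3.2) hold with $M_0=2.6$, $M=36/13$, $K_0=1.8$ and $K=2$. From (2.2) we get $\gamma<0.52$, so

$$\theta<\frac{0.208}{2(0.48)(0.64)(0.48)}<0.71.$$

Since also $K_0\lambda<1$ and $M_0\lambda<1$, we have $\lambda<\lambda_*$. Condition (3.3) holds because $B[1,1/M_0]\subset\Omega$. Corollary 3.2 now gives

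$$|x_*-x_n|\le0.19\,(0.52)^{n-1}(0.71)^{2^{n-1}}\qquad(n\ge1),$$

with no need to tabulate $\{s_n\}$.

## 5 Conclusion

The extended Kantorovich theorem follows from the invariance of the interval $[\gamma,1]$ under (2.4) and one classical majorization argument. No hypothesis is added and the error bounds are unchanged. The same identity shows that the infinitely many inequalities in (C1) amount to the single inequality $\lambda\le\lambda_*$. Under the hypotheses of the theorem, it also gives R-quadratic convergence whenever this inequality is strict.
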